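# The Exact Cost of Levelling a Computational Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding can reproduce the parameter updates of backpropagation using only local operations. Salvatori et al. proved this for levelled computational graphs, and showed that any graph can be levelled by inserting identity vertices. This can make the graph much larger, and one may hope that a better factorization of the same function avoids the cost. In this paper, we determine the optimum over all factorizations. For every tanh network with fully connected consecutive layers and arbitrary skip connections, the smallest levelled graph has exactly $1+\sum_j\nu_j$ internal vertices, where $\nu_j$ is the size of a maximum matching among the connections that cross the $j$-th layer boundary. The factorization may use gates of unbounded fan-in, from a class that contains the usual operations of deep learning. For $N$ neurons, the worst case is exactly $\lfloor N^2/4\rfloor+1$, and a U-Net with $O(N)$ connections attains it. For activations that satisfy no algebraic differential equation, we also prove a tight bound of order $N^2/k$ against arbitrary smooth gates of fan-in $k$.

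## Introduction

Neural networks are trained by backpropagation (BP), whose cost is linear in the size of the network. Predictive coding (PC) is a model of cortical processing (Rao and Ballard 1999) in which all updates are local. PC approximates BP on multilayer networks (Whittington and Bogacz 2017) and on general computational graphs (Millidge, Tschantz, and Buckley 2022). A variant, *zero-divergence inference learning* (Z-IL), agrees exactly with BP on multilayer networks (Song et al. 2020).

Skip connections break this agreement, because they deliver error signals to one vertex at different times. Salvatori et al. (2022) restore it in two steps. They show that Z-IL is exact on *levelled* graphs, and that identity vertices turn any graph into a levelled one. Every added vertex needs its own value node and error node, so the efficiency of the method depends on how small a levelled graph can be.

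Counting the identity vertices in one graph does not answer this question. As Salvatori et al. point out, a function has infinitely many factorizations. Another one could merge several delayed signals, recompute a value instead of carrying it, shorten a long path, or read the parameters in a different order. A lower bound must account for all of these. Our contributions are as follows.

- We give a levelling construction, based on nested vertex covers, that has $1+\sum_j\nu_j$ internal vertices. On densely connected chains, this reduces the size from cubic to quadratic.
- We prove that the construction is exactly optimal, in size and in depth, for every tanh network with fully connected consecutive layers. In particular, on a U-Net of width one, no factorization improves on identity vertices by more than a lower-order term.
- We prove a corresponding bound when the gates are arbitrary smooth functions of $k$ variables, for activations that satisfy no algebraic differential equation.

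## Computational Graphs

A *computational graph* is a finite directed acyclic graph with one output vertex, which can be reached from every vertex. Edges point in the direction of the forward pass. Leaves hold parameters or constants. As in Salvatori et al. (2022), a parameter occupies a single leaf, which may feed any number of vertices. Every internal vertex $y$ applies a function, its *gate*, to its inputs, and we write $\mu_y$ for the result.

The graph is *levelled* if, for every vertex $y$, all paths from $y$ to the output have the same length $d(y)$. Its levels are the sets $S_d=\{y: d(y)=d\}$, and leaves may lie on any level. The *size* is the number of internal vertices, and the *depth* is $\max_y d(y)$. For Z-IL, these measure the number of value nodes and the number of inference steps.

### Networks with Skip Connections

A *network* has $N$ neurons, divided into nonempty layers $V_1,\dots,V_L$, with a single output neuron $V_L=\{o\}$. We write $\ell(v)$ for the layer of $v$, $n_j=|V_j|$, and $V_{\le j}$, $V_{>j}$ for the corresponding unions of layers. Consecutive layers are fully connected. In addition, there is an arbitrary set of skip connections $v\to p$ with $\ell(p)\ge \ell(v)+2$. Given an activation $\sigma$, the network computes

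$$u_p=b_p+\sum_v w_{pv}h_v,\qquad h_p=\sigma(u_p),\qquad \mathcal G=h_o,\tag{1}$$

where $w_{pv}=0$ if there is no connection. We regard $\mathcal G$ as a function of the biases and weights. We omit the data point and the input weights of the first layer. Their leaves can be placed next to the first-layer biases, and fixing their values only shifts these biases, so they affect none of our bounds.

**Cuts:** For $1\le j<L$, *cut* $j$ is the bipartite graph of all connections from $V_{\le j}$ to $V_{>j}$. Let $\nu_j$ be the size of its largest matching. For fixed weights, let $r_j$ be the rank of

$$W_j=(w_{pv})_{p\in V_{>j},\,v\in V_{\le j}}.$$

We call fixed weights *nondegenerate* if, for every neuron $v\ne o$, the weights from $v$ to the next layer are linearly independent over $\mathbb Q$. For layers of width one, this only says that these weights are nonzero. Skip weights are unrestricted.

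Weights that are algebraically independent over $\mathbb Q$ are nondegenerate. They also satisfy $r_j=\nu_j$, since a minor of $W_j$ is then nonzero exactly when its rows and columns can be matched (Edmonds 1967). Almost all weights are of this kind.

### Standard Gates

Without some restriction, a single gate could compute $\mathcal G$. Our first model restricts the form of a gate, but not its fan-in.

Call an analytic function $A$ on an open set *algebraic* if there is a real polynomial $P(x,Y)$ with $P(x,A(x))=0$ and $\partial_YP(x,A(x))\neq0$ throughout that set. Call an analytic function of one variable *D-finite* if it satisfies a nonzero homogeneous linear differential equation with polynomial coefficients. A gate is *standard* if it has the form

$$g(x)=A_0\big(x,\ f_1(A_1(x)),\dots,f_m(A_m(x))\big),\tag{2}$$

with algebraic $A_i$ and D-finite $f_i$. There is no bound on $m$, on the degrees, or on the number of variables. A gate is *piecewise standard* if its domain is a countable union of sets, on each of which it agrees with a standard gate defined on an open superset.

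This class contains rational functions, roots, exp, log, sin, tanh, GELU, ReLU, max, rounding, and every coordinate of softmax or layer normalization. It also contains a whole tanh neuron, and even a whole tanh network with one hidden layer and a linear output. What Eq. (2) does not provide is the nesting of one transcendental function inside another.

## The Cost of Skip Connections

Eq. (1) defines a graph of size $N$, with one vertex per neuron. Levelling it as in Salvatori et al. (2022) puts $\ell(p)-\ell(v)-1$ identity vertices on each connection $v\to p$. We consider two examples with one neuron per layer.

**Mirror chain:** Let $N=2n$, with skip connections $i\to N+1-i$ for $1\le i<n$. This is a U-Net of width one. Every gate has at most five inputs, counting parameters, and BP takes $O(N)$ operations. Levelling adds $\sum_{i<n}(2n-2i)=n^2-n$ vertices.

**Dense chain:** Let all connections $v\to p$ with $v<p$ be present. Levelling adds $\binom N3$ vertices.

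In both examples, $\nu_j=\min(j,N-j)$, because the connections $i\to N+1-i$ with $i\le\min(j,N-j)$ form a matching in cut $j$. We will see that the two networks have the same optimal cost.

## Levelling via Vertex Covers

A skip connection can be carried across a cut either by storing the value of its source, or by storing a partial sum for its target. We choose between the two using minimum vertex covers.

For $X\subseteq V_{\le j}$, let $P_j(X)$ be the set of neurons of $V_{>j}$ that receive a connection from $X$. Then $(V_{\le j}\setminus X)\cup P_j(X)$ is a vertex cover of cut $j$, and every vertex cover contains one of this form. By König's theorem, the minimum of

$$c_j(X)=|V_{\le j}\setminus X|+|P_j(X)|$$

is therefore $\nu_j$.

**Nested covers:** We use the usual uncrossing argument for submodular functions (Topkis 1978). Let $X$ minimize $c_j$, and let $Y$ minimize $c_{j+1}$. Since $P_{j+1}(X)\setminus P_{j+1}(Y)\subseteq P_j(X)\setminus P_j(X\cap Y)$, we have

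$$
\begin{aligned}
c_{j+1}(X\cup Y)-c_{j+1}(Y)&=|P_{j+1}(X)\setminus P_{j+1}(Y)|-|X\setminus Y|\\
&\le c_j(X)-c_j(X\cap Y)\le0 .
\end{aligned}
$$

So $X\cup Y$ also minimizes $c_{j+1}$. We can thus choose minimizers $X_1\subseteq\dots\subseteq X_{L-1}$. Set $X_0=\emptyset$.

**Vertices:** For $p\in V_{>j}$, let $s_{p,j}=\sum_{v\in X_j}w_{pv}h_v$, which is zero unless $p\in P_j(X_j)$. For $1\le j<L$, *stage* $j$ has one vertex holding $h_v$ for each $v\in V_{\le j}\setminus X_j$, and one holding $s_{p,j}$ for each $p\in P_j(X_j)$. These are $\nu_j$ vertices. Stage $L$ holds only $h_o$. Stage $j$ is computed from stage $j-1$ by copying old values $h_v$, and by

$$h_p=\sigma\Big(b_p+s_{p,j-1}+\sum_{v\in V_{\le j-1}\setminus X_{j-1}}w_{pv}h_v\Big)\quad(p\in V_j),\tag{3}$$

$$s_{p,j}=s_{p,j-1}+\sum_{v\in X_j\setminus X_{j-1}}w_{pv}h_v\quad(p\in P_j(X_j)).\tag{4}$$

Each $h_v$ in Eq. (4) is either held in stage $j-1$, or has $v\in V_j$, in which case we substitute Eq. (3).

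**Leaves:** The bias $b_p$ is read only in stage $\ell(p)$. The weight $w_{pv}$ is read only in the first stage $j<\ell(p)$ with $v\in X_j$ or, if there is no such stage, only in stage $\ell(p)$. So every leaf feeds a single stage. After we discard any vertices that do not lead to the output, the graph is levelled. This proves the following.

**Theorem 1.** *The function $\mathcal G$ of every network has a levelled graph of size at most $1+\sum_{j=1}^{L-1}\nu_j$ and depth at most $L$. For $\sigma=\tanh$, its gates are standard.*

If only single neurons, weighted sums, and identities are wanted as gates, one can perform Eqs. (3) and (4) on separate levels. The size is then at most $N+2\sum_j\nu_j$.

## A Lower Bound for Tanh Networks

Our main result is that Theorem 1 cannot be improved by a single vertex, for any pattern of skip connections. The lower bound even allows the graph to be designed for one choice of weights, and to be correct only locally.

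**Theorem 2.** *Let $\sigma=\tanh$, and fix nondegenerate weights. Every levelled graph with piecewise standard gates that computes $\mathcal G$ on a nonempty open set of biases has depth at least $L$ and size at least $1+\sum_{j=1}^{L-1}r_j$.*

The proof, in Appendix B, applies reverse differentiation to the unknown graph. The gradient of every parameter below a level passes through that level. These gradients therefore span a space of dimension at most the width of the level, over the field of quantities computable up to that point. Using differential Galois theory, we find for every cut a separate level at which this dimension is at least $r_j$.

**Corollary 3.** *For every tanh network, the minimum size of a levelled graph with piecewise standard gates that computes $\mathcal G$ is exactly*

$$1+\sum_{j=1}^{L-1}\nu_j .$$

*The maximum of this quantity over networks with $N$ neurons is $\lfloor N^2/4\rfloor+1$.*

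*Proof.* For the first statement, combine Theorem 1 with Theorem 2 at algebraically independent weights. For the second, $\nu_j\le\min(|V_{\le j}|,N-|V_{\le j}|)$, and the numbers $|V_{\le j}|$ are distinct. Hence $\sum_j\nu_j\le\sum_{i=1}^{N-1}\min(i,N-i)=\lfloor N^2/4\rfloor$, with equality for both chains above. ∎

| Network | Unlevelled | With identity vertices | Optimal levelled graph |
|---|---|---|---|
| Mirror chain | $N$ | $N^2/4+N/2$ | $N^2/4+1$ |
| Dense chain | $N$ | $N+\binom N3$ | $\lfloor N^2/4\rfloor+1$ |

*Table 1: Sizes of computational graphs for two tanh networks.*

On the mirror chain, BP has linear cost, while Z-IL on any levelled graph with piecewise standard gates needs quadratically many value nodes. The construction of Salvatori et al. is within a factor $1+2/N$ of the optimum there.

## A Lower Bound for Arbitrary Smooth Gates

Our second model restricts the fan-in of a gate, but not its form. An analytic function $\sigma:\mathbb R\to\mathbb R$ is *hypertranscendental* if no nonzero polynomial in $\sigma,\sigma',\sigma'',\dots$ with constant coefficients vanishes identically. An explicit example is $1/\Gamma$ (Hölder 1887).

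**Theorem 4.** *Let $\sigma$ be hypertranscendental, and fix nondegenerate weights. Every levelled graph with $C^\infty$ gates of fan-in at most $k$ that computes $\mathcal G$ on a nonempty open set of biases has depth at least $L/k$ and size at least*

$$\frac1k\sum_{j=1}^{L-1}r_j-N .$$

The proof is in Appendix C. For the mirror chain with trainable weights, the theorem gives size at least $N^2/(4k)-N$.

This has the right order in both $N$ and $k$. For $k\ge5$, divide the chain into blocks of at most $m=\lfloor (k-1)/4\rfloor$ consecutive neurons, using $\lceil N/m\rceil$ blocks, and let stage $i$ hold all values of the first $i$ blocks. A new value depends on at most $m$ biases, $2m$ weights, and $m+1$ values of the previous stage, so one gate computes it. The size is at most $N\lceil N/m\rceil$. The optimum is thus $\Theta(N^2/k)$ for $5\le k\le N/8$.

## Related Work

Levelled graphs were introduced into PC by Salvatori et al. (2022), who prove their existence but do not bound their size. For a fixed set of gates, minimizing the number of delays is part of retiming (Leiserson and Saxe 1991). When the gates may change, the closest classical subject is synchronous Boolean circuits. Harper (1977) proved an $n\log n$ lower bound for them, and Turán (1989) separated them from general circuits by a logarithmic factor; see also Gál and Jang (2010). We know of no earlier quadratic separation, or exact formula, for nonlinear real computation. Our results do not transfer to the Boolean model. For neural networks, Mijoski and Karbevski (2026) study whether one skip connection can be absorbed exactly into a block of the same width.

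Sums of ranks describe the minimal size of linear time-varying systems (Dewilde and van der Veen 1998) and of noncommutative branching programs (Nisan 1991). Ranks of derivative matrices also bound smooth communication (Abelson 1980). In those settings, the order or partition of the inputs is given. Here the graph chooses it, and the main task is to match cuts of the network with levels of the graph.

The tower of fields in Appendix B follows Jiménez-Pastor, Pillwein, and Singer (2020), who use Picard–Vessiot theory to show that iterated exponentials need correspondingly many nested linear differential equations. Lemma 7 is a version of this phenomenon for whole layers of tanh neurons. Eliminating unknown gates by differentiation, as in Appendix C, goes back to Hilbert and to Ostrowski (1920). Filom, Kording, and Farhoodi (2020) use it to derive differential constraints on the functions computed by a given architecture.

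## Summary and Outlook

For tanh networks with fully connected consecutive layers, the cost of levelling is determined exactly by the matchings across their cuts. It can be much smaller than the cost of identity vertices, but it is quadratic for some networks of linear size.

The bounds concern exact computation by levelled graphs. They do not exclude cheaper local learning rules that are approximate, or that work on unlevelled graphs. They also do not cover networks with ReLU activations, which are locally polynomial. Finally, tanh satisfies an algebraic differential equation, so Theorem 4 does not apply to it. Whether tanh networks need quadratic size against arbitrary smooth gates of bounded fan-in is left open.

## Appendix A. Error Signals and the Width of a Level

Throughout the appendices, the weights are fixed and nondegenerate, and $r_0=0$. Let $\theta_v=\sigma'(u_v)$, and let $\delta_v=\partial\mathcal G/\partial b_v$. The recursion of BP is

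$$\delta_o=\theta_o,\qquad \delta_v=\theta_v\sum_p w_{pv}\delta_p\quad(v\neq o).\tag{5}$$

In both lower bounds, we map functions of the biases into a field $\mathbb F$ by a homomorphism of $\mathbb R$-algebras, and use the same symbols for their images. In Appendix B, the map is restriction to a line. In Appendix C, it is Taylor expansion at a point. Partial derivatives are taken before the map is applied. Below, $K$ is a field with $\mathbb R\subseteq K\subseteq\mathbb F$.

**Lemma 5.** *Suppose that the $\theta_p$, $p\in V_{>j}$, are algebraically independent over $K$. For every $q\in V_{>j}$, the elements $\partial u_q/\partial b_p$, where $p=q$ or $j<\ell(p)<\ell(q)$, are linearly independent over $K$. So are the $\delta_p$, $p\in V_{>j}$.*

*Proof.* By the chain rule, $\partial u_q/\partial b_p$ is a sum over the network paths $p=p_0\to\dots\to p_m=q$. Each path contributes the product of its weights times $\theta_{p_0}\cdots\theta_{p_{m-1}}$, and the trivial path contributes $1$. Different paths ending at $q$ give different monomials. Each $p$ in question has a path to $q$ through consecutive layers, whose weights are nonzero. The elements are thus nonzero polynomials in the $\theta_p$, no two of which share a monomial. For the last statement, take $q=o$ and multiply by $\theta_o$. ∎

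**Lemma 6.** *Consider a levelled graph with smooth gates that computes $\mathcal G$ on an open set, a level $S_d$, and indices $0\le i\le j\le L$ with $i<L$. Suppose that:*

1. *$d(b_v)>d$ and $\theta_v\in K\setminus\{0\}$ for all $v\in V_{\le i}$;*
2. *$\partial\mu_y/\partial b_v\in K$ for all $y\in S_d$ and all $v$;*
3. *the $\theta_p$, $p\in V_{>j}$, are algebraically independent over $K$.*

*Then $S_d$ has at least $r_i-(n_{i+1}+\dots+n_j)$ internal vertices.*

*Proof.* Let $I$ be the set of internal vertices of $S_d$. For $v\in V_{\le i}$, every path from the leaf $b_v$ to the output meets $I$ exactly once. So

$$\delta_v=\sum_{y\in I}\lambda_y\,\frac{\partial\mu_y}{\partial b_v},$$

where $\lambda_y\in\mathbb F$ is the derivative of the output with respect to $y$. Hence the $K$-span $M$ of these $\delta_v$ has dimension at most $|I|$.

Define the $K$-linear map $\pi:K^{V_{>i}}\to\mathbb F$ by $\pi(c)=\sum_pc_p\delta_p$. By Eq. (5), it sends column $v$ of $W_i$ to

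$$\delta_v/\theta_v-\sum_{p\in V_{\le i}}w_{pv}\delta_p\in M .$$

By Lemma 5, $\pi$ is injective on the vectors supported on $V_{>j}$. Its kernel therefore has dimension at most $n_{i+1}+\dots+n_j$. The columns of $W_i$ span a space of dimension $r_i$, so $\dim_KM\ge r_i-(n_{i+1}+\dots+n_j)$. ∎

## Appendix B. Proof of the Main Theorem

Let $\mathbb F$ be a differential closure of the field of germs of meromorphic functions of $t$ at $0$, with derivation $'=d/dt$. It is algebraically closed, its field of constants is $\mathbb C$, and every homogeneous linear differential equation over $\mathbb F$ has a full set of solutions in $\mathbb F$ (Kolchin 1974).

Let $K\supseteq\mathbb C$ be a differential subfield. An element of $\mathbb F$ is *$K$-finite* if it satisfies a nonzero homogeneous linear differential equation over $K$. Let $K^+$ be the differential field generated over $K$ by all $K$-finite elements. Define differential subfields

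$$K_0=\overline{\mathbb C(t)},\qquad K_{m+1}=\overline{K_m^+},$$

where the bar denotes algebraic closure in $\mathbb F$. We use two published results.

**(F1)** (Kolchin–Ostrowski theorem; Kolchin 1968.) If nonzero $e_1,\dots,e_n\in\mathbb F$ satisfy $e_i'/e_i\in K$ and are algebraically dependent over $K$, then $\prod_ie_i^{k_i}\in K$ for some integers $k_i$, not all zero.

**(F2)** (van der Put and Singer 2003, Proposition 1.22, Theorem 1.28, and Corollary 1.38.) Let $E\subseteq\mathbb F$ be generated as a differential field over $K$ by full sets of solutions of finitely many homogeneous linear differential equations over $K$. Then $E$ is the fraction field of a differential subring $R$, its Picard–Vessiot ring. This ring has no nonzero proper differential ideal, and all its elements are $K$-finite. It is the coordinate ring of a torsor under a linear algebraic group over $K$, and so is Noetherian and integrally closed.

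*Proof of Theorem 2.* Fix a levelled graph as in the statement. We divide the proof into three claims.

**Claim 1:** We may assume that all gates are standard.

At each bias vector in the given open set, choose for every gate a piece that contains its input. There are countably many possible choices, so by Baire's theorem one of them occurs on a nonmeagre set $Z$. Replace each gate by the standard gate of its chosen piece. The new graph defines an analytic function on an open set containing $Z$, and this function equals $\mathcal G$ on $Z$. The open set has countably many components, and a nonzero analytic function on a component has a nowhere dense zero set. So the new graph computes $\mathcal G$ on a whole component. This proves the claim.

Fix a point $b^*$ of this component. Given a neuron $a$, *the line of $a$* is obtained by setting $b_a=b_a^*+t$ and $b_v=b_v^*$ for $v\ne a$. Restriction to it maps analytic functions into $\mathbb F$. By Lemma 7 below, $\mathcal G$ is not constant on any such line, so every bias has a leaf.

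**Claim 2:** On the line of $a$, if $d(y)=d(b_a)-m$ with $m\ge0$, then $\mu_y$ and all $\partial\mu_y/\partial b_v$ lie in $K_m$.

We use induction on $m$. For $m=0$, the vertex $y$ is either the leaf $b_a$ or does not depend on $b_a$, and the claim holds. It also holds for all leaves.

Let $m\geq1$, and let $y$ have a gate of the form (2), whose inputs $x$ lie in $K_{m-1}$. For $i\ge1$, the element $z=A_i(x)$ is algebraic over $K_{m-1}$, and so belongs to it. The first partial derivatives of $A_i$ at $x$ also belong to it, by implicit differentiation.

If $z$ is constant, then so are $f_i(z)$ and $f_i'(z)$. Otherwise, the leading coefficient of the equation of $f_i$, evaluated at $z$, is a nonzero element of $K_{m-1}$. The $K_{m-1}$-span of $f_i(z),f_i'(z),f_i''(z),\dots$ is then finite-dimensional and closed under $d/dt$. In both cases, $f_i(z)$ and $f_i'(z)$ lie in $K_{m-1}^+$.

Since $A_0$ is algebraic, the value of the gate and its first partial derivatives lie in $K_m$. The chain rule gives $\partial\mu_y/\partial b_v\in K_m$, and proves the claim.

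By Claim 2, $\mathcal G\in K_{d(b_a)}$ on the line of $a$. By Lemma 7, $\mathcal G\notin K_{L-\ell(a)}$. Hence

$$d(b_a)+\ell(a)\ge L+1\quad\text{for every neuron }a.\tag{6}$$

Taking $a\in V_1$ gives the bound on the depth. For $1\le j<L$, define

$$d_j=\min_{a\in V_{\le j}}\big(d(b_a)+\ell(a)\big)-j-1 .$$

The minimum does not increase with $j$. Together with Eq. (6), this gives $d_1>d_2>\dots>d_{L-1}\ge1$.

**Claim 3:** The level $S_{d_j}$ has at least $r_j$ internal vertices.

Let $a$ attain the minimum, work on the line of $a$, and put

$$m=d(b_a)-d_j=j-\ell(a)+1.$$

We verify the hypotheses of Lemma 6 with $i=j$ and $K=K_m$.

For $v\in V_{\le j}$, the definition of $d_j$ gives $d(b_v)\ge d_j+j+1-\ell(v)>d_j$. Moreover, $\theta_v=1-h_v^2$ is nonzero, and it lies in $K_m$ by Lemma 7. This is the first hypothesis. The second is Claim 2.

By Lemma 7, for $1\le s\le L-j$, the values of layer $j+s$ lie in $K_{m+s}$ and are algebraically independent over $K_{m+s-1}$. So all $h_p$ with $p\in V_{>j}$ are jointly algebraically independent over $K_m$. The same then holds for the $\theta_p=1-h_p^2$, which is the third hypothesis. This proves the claim.

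The levels $S_{d_j}$ are distinct, and none of them contains the output. The size is therefore at least $1+\sum_jr_j$. ∎

**Lemma 7.** *Work on the line of $a$. Let $\Lambda_1=\{a\}$, and let $\Lambda_m=V_{\ell(a)+m-1}$ for $2\le m\le L-\ell(a)+1$. Neurons outside these sets have constant values. For every $m$, the values $h_p$, $p\in\Lambda_m$, lie in $K_{m-1}^+$ and are algebraically independent over $K_{m-1}$.*

*Proof.* Neurons outside these sets do not depend on $b_a$. Put $e_p=\exp(2u_p)$, so that

$$e_p'=2u_p'e_p,\qquad h_p=\frac{e_p-1}{e_p+1}.$$

By induction on $m$, for $p\in\Lambda_m$ we have $u_p\in K_{m-1}$, and hence $e_p,h_p\in K_{m-1}^+$.

We prove independence by a second induction. For $m=1$, $e_a$ is a nonzero multiple of $\exp(2t)$, which is transcendental over $K_0$.

Let $m\ge2$, and suppose that the $h_p$, $p\in\Lambda_m$, are algebraically dependent over $K_{m-1}$. Then so are the $e_p$. By (F1), some product $z=\prod_pe_p^{k_p}$ lies in $K_{m-1}$, with integers $k_p$ not all zero. We have $z'=u'z$, where

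$$u=2\sum_{p\in\Lambda_m}k_pu_p=\beta+\sum_{v\in\Lambda_{m-1}}\alpha_vh_v,\qquad \alpha_v=2\sum_{p\in\Lambda_m}k_pw_{pv},$$

and $\beta\in K_{m-2}$. Every $\alpha_v$ is nonzero, because the weights are nondegenerate. Since $u\in K_{m-2}^+$, Lemma 8 shows that $u$ is $K_{m-2}$-finite.

By the induction hypothesis, the $h_v$, $v\in\Lambda_{m-1}$, are algebraically independent over $K_{m-2}$. They satisfy $h_v'=u_v'(1-h_v^2)$, where $u_v'\in K_{m-2}$ is nonzero because $h_v$ is not constant. It follows that the $s$-th derivative of $u$ is a polynomial in the $h_v$ over $K_{m-2}$, with highest homogeneous part

$$s!\sum_v\alpha_v(-u_v')^s\,h_v^{s+1}\ne0 .$$

These polynomials have different degrees, so $u,u',u'',\dots$ are linearly independent over $K_{m-2}$. This contradicts the $K_{m-2}$-finiteness of $u$. ∎

**Lemma 8.** *Let $u\in K_m^+$. If some nonzero $z\in K_{m+1}$ satisfies $z'=u'z$, then $u$ is $K_m$-finite.*

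*Proof.* Let $z^n+\sum_{i<n}c_iz^i=0$ be the minimal equation of $z$ over $K_m^+$, so that $c_0\neq0$. Differentiating it and subtracting $nu'$ times the equation gives

$$\sum_{i<n}\big(c_i'+(i-n)u'c_i\big)z^i=0.$$

By minimality, $c_0'/c_0=nu'$.

Both $u$ and $c_0$ lie in some field $E$ as in (F2), with $K=K_m$. It suffices to show that $u\in R$. Suppose not. A Noetherian integrally closed domain is the intersection of its localizations at primes of height one, and these are discrete valuation rings. So there is such a prime $\mathfrak p$ whose valuation satisfies $\operatorname{ord}u<0$.

The ring $R_{\mathfrak p}$ is closed under differentiation. Let $\varpi$ generate its maximal ideal. Then $\varpi'$ is a unit, since otherwise $\mathfrak p$ would be a nonzero proper differential ideal of $R$. Writing a nonzero $f\in E$ as a unit times a power of $\varpi$, we obtain $\operatorname{ord}(f'/f)\ge-1$, with equality whenever $\operatorname{ord}f\ne0$. Thus $\operatorname{ord}u'\le-2$, while $\operatorname{ord}(c_0'/c_0)\ge-1$. This contradicts $c_0'/c_0=nu'$. ∎

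## Appendix C. Proof of the Bound for Smooth Gates

**Choice of a point:** Each nonzero polynomial in $\sigma,\sigma',\dots$ with rational coefficients is a nonzero analytic function, and so has countably many zeros. Hence, outside a countable subset of $\mathbb R$, the Taylor coefficients of $\sigma$ are algebraically independent over $\mathbb Q$. The map $b\mapsto(u_v)_v$ has a unitriangular Jacobian. We can therefore choose $b^*$ in the given open set so that every $u_v(b^*)$ avoids this countable set.

Put $x=b-b^*$, replace every smooth function by its formal Taylor series in $\mathbb R[[x]]$, and let $\mathbb F$ be the fraction field of this ring. Taylor expansion respects composition and partial derivatives.

For a finite tuple $\bar a$ of series, let $\mathbb R[[\bar a]]$ be the set of all $\varphi(\bar a-\bar a(0))$, where $\varphi$ is a real formal power series. For the empty tuple, this is $\mathbb R$. We say that $\bar a$ *sees* the neuron $v$ if $\nabla u_v$ lies in the $\mathbb F$-span of the gradients $\nabla a_i$. An internal vertex sees $v$ if its tuple of inputs does.

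*Proof of Theorem 4.* Let $j_d$ be the largest layer containing a neuron that is seen by an internal vertex $y$ with $d(y)\ge d$. If there is none, let $j_d=0$. The sequence $j_0,j_1,\dots$ is nonincreasing, and vanishes once $d$ reaches the depth of the graph. With the fields $T_p$ of Lemma 9 below, put

$$K(d)=\bigcap_{p\in V_{>j_d}}T_p,$$

where an empty intersection is $\mathbb F$.

**Claim 1:** The field $K(d)$ contains $\mu_y$ and all $\partial\mu_y/\partial b_v$ whenever $d(y)\ge d$. It contains $\theta_v\neq0$ for $v\in V_{\le j_d}$. The remaining $\theta_p$ are algebraically independent over it.

Fix $p\in V_{>j_d}$. No vertex with $d(y)\ge d$ sees $p$. By Lemma 9(i) and (ii), and induction from the leaves, the values of these vertices and the partial derivatives of their gates lie in $T_p$. The chain rule gives the first statement. The second follows from (iii) and (iv). For the third, each $\theta_p$ is transcendental over $T_p$, which contains $K(d)$ and all the other $\theta_v$. This proves the claim.

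The same argument shows that all the $\theta_v$ are algebraically independent over $\mathbb R$. Moreover, $j_0=L$, since otherwise $\theta_o=\partial\mathcal G/\partial b_o$ would lie in $K(0)\subseteq T_o$.

**Claim 2:** If $j_d>j_{d+1}$, then $j_d-j_{d+1}\le k$, and $d(b_p)>d$ whenever $\ell(p)<j_d$.

Some vertex of $S_d$, with inputs $\bar a$, sees a neuron $q$ of layer $j_d$. So there are $\lambda_i\in\mathbb F$ such that

$$\frac{\partial u_q}{\partial b_p}=\sum_i\lambda_i\frac{\partial a_i}{\partial b_p}\quad\text{for all }p.\tag{7}$$

The sum has at most $k$ terms, and $\partial a_i/\partial b_p\in K(d+1)$ by Claim 1. The left-hand sides thus span a space of dimension at most $k$ over $K(d+1)$. By Lemma 5, at least $j_d-j_{d+1}$ of them are linearly independent over this field. This gives the first statement.

If $\ell(p)<j_d$, then Lemma 5 with $K=\mathbb R$ and $j=0$ shows that the left-hand side of Eq. (7) is nonzero. Hence some input $a_i$ depends on $b_p$, and $d(b_p)\ge d+1$. This proves the claim.

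The sequence $j_d$ falls from $L$ to $0$ in steps of at most $k$, so the depth is at least $L/k$.

Now let $j_d>j_{d+1}$, and let $N_d$ be the number of neurons in layers $j_{d+1}+1,\dots,j_d$. By the two claims, Lemma 6 applies with $K=K(d)$, $j=j_d$, and every $i$ with $j_{d+1}\le i<j_d$. There are at most $k$ such indices. So the number of internal vertices of $S_d$ is at least

$$\max_{j_{d+1}\le i<j_d}r_i-N_d\ \ge\ \frac1k\sum_{i=j_{d+1}}^{j_d-1}r_i-N_d .$$

As $d$ varies, these ranges of $i$ partition $\{0,\dots,L-1\}$, and the $N_d$ sum to $N$. Adding the inequalities proves the theorem. ∎

For the remaining lemmas, fix a neuron $v$ and put $\xi=u_v-u_v(0)$. A *blind space* is a finite sum

$$M=c_1\mathbb R[[\bar a^1]]+\dots+c_n\mathbb R[[\bar a^n]],$$

where $c_i\in\mathbb F$ and no tuple $\bar a^i$ sees $v$. Sums of blind spaces, and their multiples by elements of $\mathbb F$, are blind spaces.

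**Lemma 9.** *There is a subfield $T_v\subseteq\mathbb F$ such that:*

*(i) $T_v$ contains $\mathbb R$ and all coordinates $x_p$;*

*(ii) if a tuple of series $\bar a$ has entries in $T_v$ and does not see $v$, then $\mathbb R[[\bar a]]\subseteq T_v$;*

*(iii) $\theta_p\in T_v$ for every $p\ne v$;*

*(iv) $\theta_v$ is transcendental over $T_v$.*

*Proof.* Let $D$ be a derivation of the field $\mathbb R$, that is, an additive map satisfying the Leibniz rule. Applying $D$ to each coefficient of a series gives a derivation $f\mapsto f^D$ of $\mathbb R[[x]]$, which extends to $\mathbb F$. For series $a_i$ with zero constant terms,

$$\big(\varphi(\bar a)\big)^D=\varphi^D(\bar a)+\sum_i(\partial_i\varphi)(\bar a)\,a_i^D.\tag{8}$$

This holds for polynomials $\varphi$ by the Leibniz rule, and for series by truncation.

Let $\tau$ be the Taylor series of $\sigma$ at $u_v(b^*)$, so that $h_v=\tau(\xi)$ and $\theta_v=\tau'(\xi)$. Define $T_v$ as the set of $f\in\mathbb F$ for which there exist $c\in\mathbb F$ and a blind space $M$ such that

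$$f^D\in c\,\tau^D(\xi)+M\quad\text{for every derivation }D\text{ of }\mathbb R.$$

Here $c$ and $M$ may depend on $f$, but not on $D$.

By the sum, product, and quotient rules, $T_v$ is a field. It is algebraically closed in $\mathbb F$: if $f$ has minimal polynomial $P(Y)=\sum_i g_iY^i$ over $T_v$, then $f^D=-\sum_ig_i^Df^i/P'(f)$, and so $f\in T_v$.

Statement (i) holds because $\mathbb R$ is a blind space and $x_p^D=0$. Statement (ii) follows from Eq. (8).

For (iii), the gradients $\nabla u_p$ are linearly independent, so the tuple $(u_p)$ does not see $v$ when $p\ne v$. In that case, $u_p\in T_v$ implies $h_p,\theta_p\in T_v$ by (ii). Also, $u_v\in T_v$ implies $h_v\in T_v$, because $h_v^D=\tau^D(\xi)+\theta_v\xi^D$. By induction over the layers, all $u_p$ and $h_p$ lie in $T_v$, and (iii) follows.

For (iv), it suffices to show that $\theta_v\notin T_v$. Suppose the contrary. We have $\xi\in T_v$ and, by Eq. (8), $\theta_v^D=(\tau^D)'(\xi)+\tau''(\xi)\xi^D$. So there are $c\in\mathbb F$ and a blind space $M$ with

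$$(\tau^D)'(\xi)-c\,\tau^D(\xi)\in M\quad\text{for every }D.$$

The coefficients of $\tau$ are algebraically independent over $\mathbb Q$, so a derivation of $\mathbb R$ can take arbitrary prescribed values on them. For each $m\ge1$, choose $D$ with $\tau^D(Y)=Y^m$. Then $m\xi^{m-1}-c\,\xi^m\in M$ for all $m\ge1$, contradicting Lemma 10. ∎

**Lemma 10.** *For every blind space $M$ and every $c\in\mathbb F$, there is an $m\ge1$ with $m\xi^{m-1}-c\,\xi^m\notin M$.*

*Proof.* Call an operator *admissible* if it has the form $X-f$, where $f\in\mathbb F$ acts by multiplication, and $X=\sum_pf_p\,\partial/\partial x_p$ has coefficients in $\mathbb F$ and satisfies $X\xi\ne0$. We first construct a product $Q$ of admissible operators that annihilates $M$, by induction on the number of distinct tuples in the expression for $M$. If there are none, take the empty product.

Let $\bar a$ be one of the tuples. Since it does not see $v$, linear algebra gives an $X$ with $X\xi\neq0$ and $Xa_i=0$ for all $i$. This $X$ annihilates $\mathbb R[[\bar a]]$. Let the nonzero terms with this tuple be $c_1\mathbb R[[\bar a]],\dots,c_s\mathbb R[[\bar a]]$. The operator $X-Xc_1/c_1$ annihilates the first term, and maps the $i$-th into

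$$\big(Xc_i-c_i\,Xc_1/c_1\big)\,\mathbb R[[\bar a]].$$

At most $s$ such steps remove all terms with the tuple $\bar a$. By the chain rule, each step maps a term with any other tuple into a finite sum of terms with that same tuple. The image of $M$ thus lies in a blind space with fewer distinct tuples, which completes the induction.

For a real polynomial $\psi$ in one variable, the chain rule gives

$$Q\big(\psi'(\xi)-c\,\psi(\xi)\big)=\sum_{i=0}^{q}B_i\,\psi^{(i)}(\xi),$$

where $q$ and $B_i\in\mathbb F$ do not depend on $\psi$. The leading coefficient $B_q$ is the product of the elements $X\xi$ over the factors of $Q$, so it is nonzero. If the lemma were false, taking $\psi(Y)=Y^m$ and dividing by $\xi^m$ would give

$$\sum_{i=0}^qB_i\,\xi^{-i}\,m(m-1)\cdots(m-i+1)=0\quad\text{for all }m\ge1 .$$

The left-hand side is a nonzero polynomial in $m$ over a field of characteristic zero, so this is impossible. ∎
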